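# Copositivity Detection of Third-Order Tensors: Simplicial Partitions of Optimal Size $n^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial partition method proves that a symmetric tensor is copositive by dividing the standard simplex into simplices on which all barycentric coefficients are nonnegative. Published bounds on the number of simplices grow without limit as the tensor approaches the boundary of the copositive cone. In this paper, we show that for tensors of order three and dimension $n$ the worst-case number is $n^{\Theta(n)}$, with no dependence on the entries and with zeros allowed. This is the same order of growth as for matrices, whereas from order four on there is no finite bound. The upper bound is constructive. It starts from an alternative: a cubic form is either monotone in some direction or harmonic in some basis. We obtain a detection algorithm that terminates on every third-order tensor and computes its cuts by linear algebra and convex optimization. We also obtain a rule for edge bisection whose search tree has depth polynomial in $n$.

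## 1 Introduction

Copositivity of a symmetric tensor $\mathcal A$ of order $m$ and dimension $n$ means that the form $\mathcal Ax^m$ is nonnegative on $\mathbb R^n_+$ [1]. The notion underlies conic reformulations of polynomial optimization problems [2] and existence results for tensor complementarity problems.

Bundfuss and Dür [3] introduced a detection method for matrices, and Chen, Huang and Qi [4, 5] extended it to tensors. One partitions the standard simplex $S_0$ and checks, on each simplex with vertices $u_1,\dots,u_n$, that
$$\langle \mathcal A,\,u_{i_1}\circ\cdots\circ u_{i_m}\rangle\ge0\qquad\text{for all } i_1,\dots,i_m\in[n].\tag{1.1}$$
If $\mathcal A$ is strictly copositive, every sufficiently fine partition passes this test. If the form has zeros, the algorithm of [4] may run forever. The remedy proposed there is to add $\sigma>0$ to every entry, which proves only $\mathcal Ax^m\ge-\sigma$ on $S_0$.

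Other results leave this difficulty open. Leroy's bounds [6] depend on a positive minimum, and the fixed simplicial disjunctions of Ahmadi, Dash, Hua and Stellato [7] capture strictly copositive matrices. Sloth [8] found a nonnegative quartic for which no partition works. Nie, Yang and Zhang [9] gave a complete algorithm, but it uses a semidefinite hierarchy in place of (1.1). This raises a basic question: if the cuts are chosen well, how many simplices does the test (1.1) need?

Let $r_m(n)$ be the least $r$ such that every copositive tensor of order $m$ and dimension $n$ satisfies (1.1) on some partition into at most $r$ simplices. For a copositive matrix $A$, a minimizer $p$ on $S_0$ satisfies $Ap\ge0$. Joining $p$ to the facets and recursing gives $r_2(n)\le n!$. At order three this argument breaks down, since the matrix $\mathcal Ap$ need not be copositive. Our main result is that, nevertheless,
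$$n^{(1/2-o(1))n}\le r_3(n)\le n^{O(n)}.$$

Several ideas in the proof have precedents. The linearity of the Hessian of a cubic was exploited by Ahmadi and Zhang [10] in their study of local minima. Theorem 3.2 adapts threshold pivoting for symmetric matrices [11] to a family of quadratic forms. Domination among monomials, used in Theorem 4.1, appears in work on difference substitutions [12] and on Pólya's theorem with zeros [13]. The lower bound adapts the classical volume argument for triangulations of the cube; see [14].

Section 2 fixes notation and gives two counting lemmas. Section 3 derives two necessary conditions for copositivity at order three, and Section 4 turns them into an exact criterion. The algorithm is in Section 5. Section 6 contains the examples showing sharpness, and Section 7 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and all implied constants are absolute. A third-order symmetric tensor is identified with the cubic form $f(x)=\mathcal Ax^3$. Its polarization is $f[x,y,z]=\langle\mathcal A,x\circ y\circ z\rangle$, and $q[x,y]$ has the same meaning for a quadratic form $q$. We write $|f|$ for the form whose coefficients are the absolute values of those of $f$.

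Fix $\kappa\ge1$ such that every polynomial of degree at most three in three variables has coefficients bounded by $\kappa$ times its maximum modulus on $[0,1]^3$.

All cones are polyhedral and pointed. A *partition* of an $n$-dimensional cone is a finite cover by $n$-dimensional subcones, called cells, with disjoint interiors. Simplicial partitions of $S_0$ correspond to partitions of $\mathbb R^n_+$ into simplicial cones.

**Definition 2.1.** A form is *certified* on a cone $C$ if its polarization is nonnegative whenever all arguments lie in $C$. We write $g\preceq h$ on $C$ if $h-g$ is certified on $C$.

On a simplicial cone, being certified is exactly (1.1). The property passes to subcones, sums and products. Expanding the polarization of a product also shows that, for linear forms,
$$|\ell_i(x)|\le\ell_i'(x)\ \ (x\in C,\ i=1,2,3)\quad\Longrightarrow\quad\pm\ell_1\ell_2\ell_3\preceq\ell_1'\ell_2'\ell_3'\ \text{ on }C.\tag{2.1}$$

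**Definition 2.2.** A partition is *economical* if it has $n^{O(n)}$ cells, each cell has $n^{O(1)}$ facets, and the cell of a generic point can be found by $n^{O(1)}$ successive sign tests of linear forms.

A bounded number of successive economical refinements is again economical.

Our partitions come from *searches*. A search processes a point $x\in\mathbb R^n_+$ in $O(n)$ rounds. In each round it reads the signs at $x$ of a list of $n^{O(1)}$ linear forms, and these signs select one of $n^{O(1)}$ *outcomes*. The list and the selection rule depend only on the earlier outcomes.

**Lemma 2.1.** *A search defines an economical partition such that all its outcomes and tested signs are constant in the interior of each cell.*

*Proof.* There are $n^{O(n)}$ sequences of outcomes. Fix one. Its lists contain $h=n^{O(1)}$ forms in total, and the nonzero ones cut the open orthant into at most $(h+1)^n$ open cones. By induction on the rounds, either all or none of the points of such a cone produce the fixed sequence. Keep the cones of the first kind. The cones kept for different sequences are disjoint, and together they miss only finitely many hyperplanes. Their closures form the partition. $\square$

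**Lemma 2.2.** *An $n$-dimensional cone with $h$ facets has a partition into at most $h^n$ simplicial cones. This partition is economical if $h=n^{O(1)}$.*

*Proof.* Choose a vector $p$ on an extreme ray, join it to the facets not containing it, and recurse on those facets. If the facet inequalities are $\ell_j\ge0$, the facet assigned to $x$ is the one minimizing $\ell_j(x)/\ell_j(p)$ among those with $\ell_j(p)>0$. Thus at most $nh$ tests locate $x$. $\square$

## 3 Necessary conditions for copositivity at order three

In this section, we show that a copositive cubic is piecewise monotone up to a factor depending only on $n$. We begin with an alternative that holds for every cubic.

**Lemma 3.1.** *Let $f$ be a cubic form on a real vector space $V\ne\{0\}$. At least one of the following holds.*

**(i)** *There is $p\ne0$ with $f[p,x,x]\ge0$ for all $x\in V$.*

**(ii)** *There is a basis $v_1,\dots,v_d$ of $V$ with $\sum_i f[v_i,v_i,x]=0$ for all $x\in V$.*

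*Proof.* If (i) fails, the linear space of matrices $f[p,\cdot,\cdot]$ misses the compact convex set of positive semidefinite matrices of trace one. Separation gives a positive definite matrix $Y$ orthogonal to this space. Writing $Y=\sum_i v_iv_i^T$ gives (ii). $\square$

**Theorem 3.1.** *Let $f$ be a copositive cubic. There is an economical partition of $\mathbb R^n_+$ into simplicial cones with the following property. For each cell there are linear forms $a_k$, quadratic forms $q_k$ and cubic forms $g_k$ such that $g_0=f$, $g_n=0$ and, on the cell,*
$$g_{k-1}=g_k+a_kq_k,\qquad a_k\ge0,\qquad 0\le g_k\le2g_{k-1}\qquad(k\in[n]).\tag{3.1}$$

*Proof.* We describe a search. It maintains a cone $C\subseteq\mathbb R^n_+$, given inside its span $V$ by inequalities $\ell_j\ge0$, and a point $y\in C$. Given the outcomes so far, $C$ is fixed and $y$ is a linear function of $x$. Initially $C=\mathbb R^n_+$ and $y=x$. While $V\ne\{0\}$, apply Lemma 3.1 to the restriction of $f$ to $V$.

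*Case (i).* Here $f$ is nondecreasing in the direction $p$. Suppose first that $-p\in C$. For $z\in C$, the polynomial $t\mapsto f(z-tp)$ is nonnegative and nonincreasing on $[0,\infty)$, hence constant. So $f[p,\cdot,\cdot]=0$ on $V$, and we may replace $p$ by $-p$. Since $C$ is pointed, we may therefore assume that $\ell_j(p)>0$ for some $j$.

Among these indices, choose $j$ minimizing $a=\ell_j(y)/\ell_j(p)$, and put $y'=y-ap$. Then $y'\in C$, $\ell_j(y')=0$ and $f(y')\le f(y)$.

*Case (ii).* Choose the first $i$ with $f[v_i,v_i,y]\le0$, and add the inequality $f[v_i,v_i,\cdot]\le0$ to the description of $C$. Now $f$ is concave on every segment of $C$ parallel to $v_i$. Among the indices with $\ell_j(v_i)\ne0$, choose $j$ minimizing $a=\ell_j(y)/|\ell_j(v_i)|$. Both points $y\pm av_i$ lie in $C$, and one of them, $y'$, satisfies $\ell_j(y')=0$. Concavity and nonnegativity give $f(y')\le2f(y)$.

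In both cases, replace $y$ by $y'$ and $C$ by $C\cap\{\ell_j=0\}$. The dimension drops, so there are at most $n$ rounds and at most $2n$ inequalities. The outcome of a round is $j$ or $(i,j)$, and it is selected by $O(n^3)$ linear sign tests. Hence Lemma 2.1 applies.

On a fixed cell, let $\pi_kx$ be the point after round $k$, let $a_k(x)$ be the step length $a$ in that round, and put $g_k=f\circ\pi_k$. Since $\pi_{k-1}x-\pi_kx$ is $a_k(x)$ times a constant vector, $a_k$ divides $g_{k-1}-g_k$. This gives (3.1), with zero forms added if the search ends early. Finally, triangulate the cells by Lemma 2.2. $\square$

The forms $q_k$ may be indefinite. The next lemma controls all of them by one semidefinite form. We take coordinates in which the cell is $\mathbb R^n_+$, and for $x>0$ we put $\|v\|_x^2=\sum_i v_i^2/x_i^2$.

**Lemma 3.2.** *Suppose that (3.1) holds on $\mathbb R^n_+$, with $g_0=f$ and $g_n=0$. Fix $x>0$, and put*
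$$b_k(v)=a_k(x)q_k(v),\qquad \Lambda=4\cdot6^n,\qquad\tau=8\cdot12^nf(x).$$
*There is a positive semidefinite form $N$ with $N(x)\le(n+1)\tau$ such that, for all $u,v\in\mathbb R^n$ and all $k$,*
$$|b_k[u,v]|\le\sqrt{N(u)N(v)},\tag{3.2}$$
$$N(v)\le\frac\Lambda2\max_k|b_k(v)|+\tau\|v\|_x^2.\tag{3.3}$$

*Proof.* Let $x/2\le z\le3x/2$. Since $a_k$ has nonnegative coefficients, $b_k(z)=\theta_k(g_{k-1}(z)-g_k(z))$ with $\theta_k\in[2/3,2]$. For positive weights with $W_{k+1}\ge3W_k$, summation by parts gives
$$\sum_{k=1}^nW_kb_k(z)=W_1\theta_1g_0(z)+\sum_{k=1}^{n-1}(W_{k+1}\theta_{k+1}-W_k\theta_k)g_k(z)\ge0.$$
Put $T=\sum_k6^kb_k$. The weights of each form $B=T\pm b_k$ satisfy this condition. Hence, for $\|v\|_x\le1/2$,
$$2B(x)+2B(v)=B(x+v)+B(x-v)\ge0.$$
By (3.1), $|b_k(x)|\le2^nf(x)$, so $B(x)\le\tau/4$. By homogeneity, $B(v)\ge-\tau\|v\|_x^2$ for all $v$.

Thus $N(v)=T(v)+\tau\|v\|_x^2$ satisfies $|b_k(v)|\le N(v)$. Polarizing gives $2|b_k[u,v]|\le N(u)+N(v)$, and rescaling $u$ and $v$ gives (3.2). The other two bounds follow from the definition of $N$. $\square$

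**Theorem 3.2.** *There is $K=2^{O(n^2)}$, depending only on $n$, with the following property. For every copositive cubic $f$, there is an economical partition of $\mathbb R^n_+$ into simplicial cones such that*
$$0\le f(x')\le Kf(x'+x'')\qquad\text{whenever $x'$ and $x''$ lie in the same cell.}\tag{3.4}$$

*Proof.* By Theorem 3.1 and a change of coordinates, we may assume that (3.1) holds on $\mathbb R^n_+$.

*Step 1: the search.* We maintain a set $J\subseteq[n]$ and vectors $u_1,\dots,u_n$, starting from $J=\emptyset$ and $u_j=e_j$. A pair $(k,j)$ with $j\notin J$ and $q_k(u_j)\ne0$ is *admissible* at $x$ if
$$a_k(x)|q_k(u_j)|\ge a_{k'}(x)|q_{k'}(u_j)|\qquad\text{for all }k',\tag{3.5}$$
$$x_l\,|q_k[u_j,u_l]|\le\Lambda\,x_j\,|q_k(u_j)|\qquad\text{for all }l\notin J.\tag{3.6}$$
These conditions are linear in $x$. If no pair is admissible, stop. Otherwise the outcome is the first admissible pair $(k,j)$. Add $j$ to $J$ and replace
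$$u_l\quad\text{by}\quad u_l-\frac{q_k[u_j,u_l]}{q_k(u_j)}\,u_j\qquad(l\notin J).$$

After round $t$, put $x^{(t)}=\sum_{l\notin J}x_lu_l$, so that $x^{(0)}=x$. If round $t$ uses $(k,j)$, then
$$x^{(t-1)}-x^{(t)}=y_j(x)u_j,\qquad q_k[u_j,x^{(t)}]=0,\tag{3.7}$$
where the linear form $y_j$ is determined by the outcomes. For indices $l$ that never enter $J$, put $y_l(x)=x_l$. With the final vectors, we have the linear identity $x=\sum_jy_j(x)u_j$. In a last round, test the signs of all the $y_j$. By Lemma 2.1, the resulting partition is economical.

Fix $x$ in the interior of a cell, and take $N$ from Lemma 3.2. We claim that
$$N\big(y_j(x)u_j\big)\le2^{O(n^2)}f(x)\qquad(j\in[n]).\tag{3.8}$$
Put $\rho=(1+\Lambda)^n$. By (3.6), each round multiplies $\max_l\|x_lu_l\|_x$ by at most $1+\Lambda$. Hence $\|x_lu_l\|_x\le\rho$ and $\|x^{(t)}\|_x\le n\rho$ throughout.

*Step 2: indices outside the final set $J$.* Put $w_l=x_lu_l$, and let $E$ be the maximum of $|b_k[w_j,w_l]|$ over all $k$ and all $j,l\notin J$. For $j\notin J$, choose $k$ maximizing $|b_k(w_j)|$. Since $(k,j)$ is not admissible, either this maximum is zero or (3.6) fails. In both cases, $\max_k|b_k(w_j)|\le E/\Lambda$. By (3.2) and (3.3),
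$$E\le\max_{j\notin J}N(w_j)\le E/2+\tau\rho^2.$$
Thus $N(w_j)\le2\tau\rho^2$, which proves (3.8) for these indices.

*Step 3: indices in $J$.* Let round $t$ use $(k,j)$, and put $z=y_j(x)u_j$. By (3.7), $\|z\|_x\le2n\rho$ and $b_k(z)=b_k[z,x^{(t-1)}]$. By (3.5), the index $k$ maximizes $|b_k(z)|$. So (3.2) and (3.3) give
$$N(z)\le\frac\Lambda2\sqrt{N(z)N(x^{(t-1)})}+4n^2\rho^2\tau.$$
Solving this inequality, and then using the triangle inequality, we get
$$\sqrt{N(z)}\le\frac\Lambda2\sqrt{N(x^{(t-1)})}+2n\rho\sqrt\tau,\qquad\sqrt{N(x^{(t)})}\le\sqrt{N(x^{(t-1)})}+\sqrt{N(z)}.$$
Since $N(x^{(0)})\le(n+1)\tau$, induction over at most $n$ rounds proves (3.8).

*Step 4: conclusion.* By continuity, it suffices to prove (3.4) for interior points $x',x''$ of a cell. Put $x=x'+x''$. Each $y_j$ has constant sign on the cell, so $|y_j(x')|\le|y_j(x)|$. Hence (3.8) gives $N(x')\le2^{O(n^2)}f(x)$. Also $0\le a_k(x')\le a_k(x)$, and therefore
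$$f(x')=\sum_ka_k(x')q_k(x')\le\sum_k|b_k(x')|\le nN(x').$$
This proves (3.4). Triangulating the cells preserves it. $\square$

## 4 An exact criterion based on simplicial partition

In this section, we pass from (3.4) to the test (1.1). A uniform mesh of width $1/K$ would have far too many cells, so the cost must depend only on $\log K$. We first treat a narrow cone well inside the orthant. Put $\eta=1/(2048\kappa n^4)$.

**Lemma 4.1.** *Let $h$ be a form of degree $e\in\{2,3\}$ in $d\le n$ variables, positive on $[1/2,3/2]^d$. Then $O(n^2)$ hyperplanes cut*
$$\Gamma=\{x\ge0:\ x_1\le x_i\le(1+\eta)x_1\ \text{ for all }i\}$$
*into cones on which $h$ is certified.*

*Proof.* Let $P=\Gamma\cap\{x_1=1\}$. For $p\in P$ and vectors $v$ with $v_1=0$, expand by degree:
$$h(p+v)=\delta+\ell(v)+q(v)+c(v),\qquad\delta=h(p)>0.$$
If $\|v\|_2\le1/4$, then $h(p\pm v)>0$, so
$$|\ell(v)+c(v)|\le\delta+q(v).\tag{4.1}$$
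In particular, $q(v)\ge-16\delta\|v\|_2^2$. In suitable orthonormal coordinates $z_i=z_i(v)$, we can therefore write
$$H(v):=q(v)+17\delta\|v\|_2^2=\sum_i\mu_iz_i^2,\qquad\mu_1\ge\mu_2\ge\cdots\ge\delta.$$

Let $c_{ijk}$ be the coefficient of $z_iz_jz_k$ in $c$, where $i\le j\le k$. Set the other coordinates to zero, and consider the box
$$0\le z_i\le\tfrac18\sqrt{\mu_j/\mu_i},\qquad 0\le z_j,z_k\le\tfrac18.$$
On this box, (4.1) gives $|\ell(v)+c(v)|\le2\mu_j$. Hence $|c_{ijk}|\le1024\kappa\sqrt{\mu_i\mu_j}$.

For $x\in\Gamma$, put $t=x_1$ and $v=x-tp$, so that $\|v\|_2\le\sqrt n\,\eta t$. Cut by the hyperplanes $z_i=0$ and $\sqrt{\mu_i}z_i=\pm\sqrt{\mu_j}z_j$. On each piece, $\zeta=\max_i\sqrt{\mu_i}|z_i|$ is linear. Applying (2.1) to the at most $n^3$ terms of $c$ gives
$$\pm c(v)\preceq\tfrac12t\zeta^2\preceq\tfrac12tH(v).\tag{4.2}$$

We now choose $p$. By (4.2), $h(p+v)\le\delta+\ell(v)+2H(v)$ whenever $p+v\in P$. Start from any $p\in P$ and minimize the convex function $\ell+2H$ on $P-p$. If the minimum is below $-\delta/8$, move $p$ to the corresponding point of $P$ and repeat. Each move multiplies $h(p)$ by less than $7/8$, so the process stops after $O(1+\log(\max_Ph/\min_Ph))$ moves.

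At the final $p$, the stopping condition applied to $v/4$ gives
$$\varphi(v):=\tfrac12\delta+\ell(v)+\tfrac12H(v)\ge0\qquad(v\in P-p).$$
Let $v^*$ minimize $\varphi$ on $P-p$. The homogenization of $\varphi$ is
$$\widehat\varphi=\varphi(v^*)t^2+t\,\nabla\varphi(v^*)^T(v-tv^*)+\tfrac12H(v-tv^*).$$
By optimality of $v^*$, the first two terms are products of linear forms that are nonnegative on $\Gamma$. The third is certified after cutting by the hyperplanes $z_i(v-tv^*)=0$. Finally,
$$h(x)=t^{e-2}\widehat\varphi+\delta t^{e-2}\big(\tfrac12t^2-17\|v\|_2^2\big)+\big(\tfrac12t^{e-2}H(v)+c(v)\big).$$
The middle term is certified by the Cauchy–Schwarz inequality, since $17n\eta^2\le1/2$. The last term is certified by (4.2) if $e=3$. If $e=2$, it is a sum of squares of linear forms of constant sign. $\square$

**Theorem 4.1.** *Let $f$ be a cubic form with $0\le f(x')\le Kf(x)$ whenever $0\le x'\le x$, where $1\le K\le2^{O(n^2)}$. Then $f$ is certified on every cell of an economical partition of $\mathbb R^n_+$.*

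*Proof.* Each monomial involves at most three variables. Restricting $f$ to the corresponding face of the box $[0,x]$ shows that each term of $f$ has modulus at most $\kappa Kf(x)$ at $x$. Hence
$$f\ge\gamma|f|\ \text{ on }\mathbb R^n_+,\qquad\gamma=1/(\kappa Kn^3).\tag{4.3}$$
Put $M=1000/\gamma$, $R=16n^3M/\gamma$ and $\varepsilon=\eta/(2n)$.

We use a search that groups the variables into blocks. Its state consists of a partition of $[n]$ into blocks, a vector $w>0$, and a leader $b$ in each block $B$. Put $t_B=x_b/w_b$. After $j$ rounds, the point $x$ will satisfy
$$t_B\le x_i/w_i\le(1+\varepsilon)^jt_B\qquad(i\in B).\tag{4.4}$$
Initially the blocks are singletons and $w=(1,\dots,1)$.

*Step 1: good and bad components.* Write $f=\sum_\beta f_\beta$, where $f_\beta$ collects the terms of degree $\beta_B$ in each block $B$. Omit zero components, and put $m_\beta=|f_\beta|(w)>0$. The *rivals* of $\beta$ are the other multidegrees that occur in $f$ and have support contained in that of $\beta$. There are at most nine of them.

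Call $\beta$ *good* if some positive vector $s$, indexed by the blocks in its support, satisfies $m_\beta s^\beta\ge Mm_{\beta'}s^{\beta'}$ for all rivals $\beta'$. Otherwise call it *bad*.

Let $\beta$ be good and let $w/2\le z\le3w/2$. Apply (4.3) at the point obtained from $z$ by multiplying each block $B$ in the support of $\beta$ by $s_B$ and setting the other blocks to zero. Since $|f_{\beta'}|(z)\le\frac{27}8m_{\beta'}$ and $m_\beta\le8|f_\beta|(z)$, we obtain
$$f_\beta(z)\ge\Big(\gamma-\frac{243}M\Big)|f_\beta|(z)\ge\frac{3\gamma}4|f_\beta|(z).\tag{4.5}$$

Let $\beta$ be bad. Take logarithms and apply Farkas' lemma. This gives a convex combination $\beta=\sum_{\beta'\in I}\lambda_{\beta'}\beta'$ of rivals with
$$\log m_\beta\le\log M+\sum_{\beta'\in I}\lambda_{\beta'}\log m_{\beta'}.$$
Choosing a vertex that maximizes the right side, we may assume that $I$ is affinely independent. There is then a positive vector $s$ for which the numbers $m_{\beta'}s^{\beta'}$, $\beta'\in I$, are all equal. Consequently,
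$$m_\beta s^\beta\le Mm_{\beta'}s^{\beta'}\qquad(\beta'\in I).\tag{4.6}$$
Put $\xi_B=t_B/s_B$. For each two blocks $B,B'$ in the support of $\beta$, call the condition $R^{-1}\le\xi_{B'}/\xi_B\le R$ a *window*.

*Step 2: the search.* There are $O(n^3)$ windows. Divide each into intervals whose endpoints have ratio at most $1+\varepsilon$. This takes $O(\varepsilon^{-1}\log R)=n^{O(1)}$ intervals. Test $x$ against all their endpoints.

If $x$ lies in some window, the outcome is the first interval containing it, say $\lambda\le t_{B'}/t_B\le(1+\varepsilon)\lambda$. Multiply $w_i$ by $\lambda$ for $i\in B'$, and merge $B'$ into $B$, keeping the leader of $B$. This preserves (4.4). Then repeat Step 1 with the new blocks.

After at most $n-1$ mergers, $x$ lies in no window. We work from now on with this final state and a fixed cell of the tests made so far. Since $(1+\varepsilon)^n\le1+\eta$, relations (4.4) and (2.1) give
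$$m_\beta t^\beta\preceq|f_\beta|\preceq8m_\beta t^\beta.\tag{4.7}$$

*Step 3: bad components are dominated.* Let $\beta$ be bad. It has a rival, so its support has two or three blocks. Number them so that $\xi_1\ge R\xi_2$ and, if there are three, $\xi_2\ge R\xi_3$.

If there are two blocks, some $\beta'\in I$ has $\beta_1'>\beta_1$. If there are three, then $\beta=(1,1,1)$, and some $\beta'\in I$ has $3\beta_1'+\beta_2'\ge4$. In that case
$$\xi^{\beta'}\in\{\xi_1^3,\ \xi_1^2\xi_2,\ \xi_1^2\xi_3,\ \xi_1\xi_2^2\}.$$
In both cases, $\xi^{\beta'}$ arises from $\xi^\beta$ by replacing one or more factors by factors at least $R$ times as large. By (2.1) and (4.6),
$$m_\beta t^\beta\preceq(M/R)\,m_{\beta'}t^{\beta'}.$$

If $\beta'$ is bad, repeat the argument. The values at an interior point increase strictly, so the chain ends at a good multidegree $\beta^*$. By (4.7),
$$-f_\beta\preceq|f_\beta|\preceq(8M/R)\,|f_{\beta^*}|.$$
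There are at most $n^3$ bad multidegrees, and $8n^3M/R=\gamma/2$. Therefore
$$\sum_{\beta\text{ good}}h_\beta\preceq f,\qquad\text{where }h_\beta=f_\beta-\tfrac\gamma2|f_\beta|.\tag{4.8}$$

*Step 4: good components are certified.* Rescale the variables so that $w$ is the all-ones vector $\mathbf 1$. By (4.5), $h_\beta\ge\frac\gamma4|f_\beta|>0$ on $[1/2,3/2]^n$. By (4.4), each block of $x$ lies in a cone $\Gamma$ as in Lemma 4.1. There are three types of multidegree.

* *Type $(1,1,1)$.* The form $h_\beta$ is linear in each block and nonnegative on the product of the three cones. Its polarization is an average of values on this product, so it is certified.
* *Type $(3)$.* Lemma 4.1 applies directly.
* *Type $(2,1)$.* Let $B'$ be the block of degree one. Write $x_{B'}=\lambda_0\mathbf 1+\sum_{i\in B'}\lambda_i(\mathbf 1+e_i/2)$, where $\lambda_i=2(x_i-t_{B'})$ and $\lambda_0=t_{B'}-\sum_{i\in B'}\lambda_i$. These linear forms are nonnegative by (4.4). Thus $h_\beta$ is a sum of at most $n+1$ products of a nonnegative linear form and a quadratic form to which Lemma 4.1 applies.

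Altogether this requires $n^{O(1)}$ hyperplanes, which depend only on the final state. Test them in a last round. By (4.8), $f$ is certified on every cell, and the partition is economical by Lemma 2.1. $\square$

We can now prove the upper bound.

**Theorem 4.2.** *A third-order symmetric tensor of dimension $n$ is copositive if and only if it satisfies (1.1) on every simplex of some simplicial partition of $S_0$. The partition can be chosen economical. In particular, $r_3(n)\le n^{O(n)}$.*

*Proof.* Sufficiency follows by expanding $f$ in barycentric coordinates [4, Theorem 4.1]. Conversely, let $f$ be copositive and take the partition of Theorem 3.2. In coordinates that turn a cell into the orthant, (3.4) is the hypothesis of Theorem 4.1. Refine each cell by that theorem, and triangulate by Lemma 2.2. Only a bounded number of economical refinements has been used. $\square$

**Corollary 4.1.** *Let $g$ be a polynomial of degree at most three on a $d$-dimensional polytope $D$ with $h$ facets. There is a partition of $D$ into $h^{O(d)}$ simplices whose smallest Bernstein coefficient of degree three equals $\min_Dg$.*

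*Proof.* Triangulate $D$ by Lemma 2.2. On each simplex, apply Theorem 4.2 to $g-\min_Dg$, homogenized in barycentric coordinates. Since $h\ge d+1$, there are $h^{O(d)}$ simplices in total. All Bernstein coefficients of $g$ are then at least $\min_Dg$, and every value of $g$ is a convex combination of them. $\square$

## 5 A complete detection algorithm

The proofs above never use a global minimizer of $f$. Apart from linear algebra and linear programming, they need only the semidefinite alternative of Lemma 3.1 and the convex quadratic programs of Lemma 4.1. We work over the real numbers and assume that these convex subproblems are solved exactly.

For a copositive input, (4.5) shows that $\max_Ph/\min_Ph=O(1/\gamma)$ in every use of Lemma 4.1. Its descent therefore takes at most $L$ moves, where $L=O(n^2)$ depends only on $n$.

**Algorithm 5.1.** *Input:* a third-order symmetric tensor $\mathcal A$.

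1. Partition $\mathbb R^n_+$ as in Theorem 3.1. If Case (i) occurs with $-p\in C$ and $f[p,\cdot,\cdot]\ne0$ on $V$, return "not copositive".
2. Refine each cell as in Theorem 3.2.
3. Refine each cell as in Theorem 4.1, with the constant $K$ of Theorem 3.2. If a use of Lemma 4.1 meets $\delta\le0$, an eigenvalue $\mu_i<\delta$, or more than $L$ moves, return "not copositive".
4. Triangulate the cells. Return "copositive" if (1.1) holds on all of them, and "not copositive" otherwise.

**Theorem 5.1.** *Algorithm 5.1 is correct for every input. It tests $n^{O(n)}$ simplices and solves $n^{O(n)}$ convex subproblems of size $n^{O(1)}$.*

*Proof.* Apart from the listed exits, the searches are defined for every cubic, and the counts in Lemmas 2.1 and 2.2 do not use copositivity. Each cell is reached through $n^{O(1)}$ subproblems, with empty branches discarded by linear programming.

If $\mathcal A$ is copositive, the proofs in Sections 3 and 4 show that no exit occurs and that every simplex passes the test. If $\mathcal A$ is not copositive, no partition passes it. $\square$

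The scheme of [4, Algorithm 5.1] splits one simplex into two at each step and leaves the splitting rule open. Our cuts supply such a rule.

**Theorem 5.2.** *For copositive third-order tensors, that scheme can be run with edge bisections, not necessarily at midpoints, so that every branch passes (1.1) within $n^{O(1)}$ steps.*

*Proof.* Follow the sign tests that locate a point in the partition of Theorem 4.2. Let $\ell$ be the next form to be tested. While the current simplex has vertices $u,v$ with $\ell(u)>0>\ell(v)$, split the edge $uv$ at the zero of $\ell$. Each child has one fewer vertex outside $\{\ell=0\}$. After at most $n-1$ splits along any branch, the sign of $\ell$ is constant in the interior, and we pass to the next test. After $n^{O(1)}$ tests, the simplex lies in a single cell, on which $f$ is certified. $\square$

## 6 Examples

In this section, we show that Theorem 4.2 is sharp in both the size of the partition and the order of the tensor. All three examples use the following observation.

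**Lemma 6.1.** *If (1.1) holds on a simplex $S$, then the zeros of $\mathcal Ax^m$ in $S$ form a union of faces of $S$.*

*Proof.* In barycentric coordinates the form has nonnegative coefficients. If it vanishes at $x$, it contains no monomial supported on the smallest face containing $x$. Hence it vanishes on that face. $\square$

**Example 6.1 (the lower bound).** For large $n$, put $k=\lceil\ln n\rceil$, $r=\lfloor n/(k+1)\rfloor$ and $d=rk$. Choose $r$ disjoint groups of $k+1$ variables, with sums $s_1,\dots,s_r$, and let $U$ be the set of unused indices. Consider the copositive cubic
$$f(x)=\Big(\sum_{i=1}^nx_i\Big)\Big(\sum_{j=2}^r(s_j-s_1)^2+\sum_{i\in U}x_i^2\Big).$$
Its zero set $Z\subseteq S_0$ is affinely isomorphic to
$$\Big\{y\in\mathbb R^k_+:\ \sum_iy_i\le1\Big\}^r\subseteq[0,1]^d,$$
which has volume $(k!)^{-r}\ge k^{-d}$.

If a simplex $S$ passes (1.1), then $Z\cap S$ is a convex union of faces, so it is empty or a single face. By Hadamard's inequality, a simplex in $[0,1]^d$ has volume at most $d^{d/2}/d!$. Since the sets $Z\cap S$ cover $Z$, the number of simplices is at least
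$$\frac{d!}{k^dd^{d/2}}\ge\Big(\frac{\sqrt d}{\mathrm ek}\Big)^d=n^{(1/2-o(1))n}.$$
The argument allows the simplices to overlap. It applies equally to the quadratic factor of $f$.

**Example 6.2 (higher orders).** For $m\ge4$ and $n\ge3$, the form $(x_1x_3-x_2^2)^2(\sum_ix_i)^{m-4}$ is copositive. Its zeros in $\mathrm{conv}\{e_1,e_2,e_3\}$ form an arc of a nondegenerate conic, which is not a finite union of polytopes. By Lemma 6.1, no partition passes (1.1). Sloth's example [8] shows that even an isolated zero can be an obstruction.

**Example 6.3 (irrational vertices).** By the arithmetic–geometric mean inequality, the cubic $x_1^3+2x_2^3+4x_3^3-6x_1x_2x_3$ from [15] is copositive. Its only zero in $S_0$ satisfies $x_1^3=2x_2^3=4x_3^3$. By Lemma 6.1, this irrational point is a vertex of every successful partition. Thus no rule with rational vertices, and in particular no midpoint rule, is complete at order three.

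Theorem 4.2, Examples 6.1 and 6.2, and the bound $r_2(n)\le n!$ from the introduction together give the following result.

**Theorem 6.1.** *We have $r_2(n)=n^{\Theta(n)}$ and $r_3(n)=n^{\Theta(n)}$. For $m\ge4$ and $n\ge3$, we have $r_m(n)=\infty$.*

## 7 Conclusions

We determined the worst-case size of simplicial partition certificates for copositive tensors, up to a constant in the exponent. At order three, $n^{O(n)}$ simplices always suffice, without any tolerance or nondegeneracy assumption, and the cuts can be computed from convex subproblems.

These bounds count simplices and subproblems, and we make no claim about bit complexity. Two questions remain open. One is the best constant in the exponent. The other is whether $n^{O(n)}$ simplices can be reached by edge bisections alone, since Theorem 5.2 bounds the size of that tree only by $2^{n^{O(1)}}$.

## References

[1] L. Qi, Symmetric nonnegative tensors and copositive tensors, *Linear Algebra Appl.* 439 (2013).

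[2] J. Peña, J. C. Vera and L. F. Zuluaga, Completely positive reformulations for polynomial optimization, *Math. Program.* 151 (2015).

[3] S. Bundfuss and M. Dür, Algorithmic copositivity detection by simplicial partition, *Linear Algebra Appl.* 428 (2008).

[4] H. Chen, Z.-H. Huang and L. Qi, Copositivity detection of tensors: theory and algorithm, arXiv:1603.01823.

[5] H. Chen, Z.-H. Huang and L. Qi, Copositive tensor detection and its applications in physics and hypergraphs, arXiv:1609.07919.

[6] R. Leroy, Certificates of positivity in the simplicial Bernstein basis, preprint, hal-00589945.

[7] A. A. Ahmadi, S. Dash, Y. Hua and B. Stellato, Disjunctive sum of squares, arXiv:2605.28674.

[8] C. Sloth, Nonnegative polynomial with no certificate of nonnegativity in the simplicial Bernstein basis, arXiv:1710.05735.

[9] J. Nie, Z. Yang and X. Zhang, A complete semidefinite algorithm for detecting copositive matrices and tensors, arXiv:1711.03704.

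[10] A. A. Ahmadi and J. Zhang, Complexity aspects of local minima and related notions, arXiv:2008.06148.

[11] J. R. Bunch and L. Kaufman, Some stable methods for calculating inertia and solving symmetric linear systems, *Math. Comp.* 31 (1977).

[12] J. Xu and Y. Yao, A majorization order on monomials and termination of a successive difference substitution algorithm, preprint (2011).

[13] M. Castle, V. Powers and B. Reznick, Pólya's theorem with zeros, *J. Symbolic Comput.* 46 (2011).

[14] W. D. Smith, A lower bound for the simplexity of the $n$-cube via hyperbolic volumes, *European J. Combin.* 21 (2000).

[15] D. Bienstock, A. Del Pia and R. Hildebrand, Complexity, exactness, and rationality in polynomial optimization, arXiv:2011.08347.
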